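# Sampling Programs with Short Parity Constraints and the Smallest Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint solver can sample from a posterior over programs once the program space is embedded in a larger space and cut down by random parity constraints. The guarantee of Ellis, Solar-Lezama and Tenenbaum for this method uses constraints that touch half of all variables. We determine how large the embedding must be when each constraint may touch only $k$ variables. For $n$-bit programs the answer is $(\kappa+o(1))\,n\log_2 k/k$ auxiliary bits as $k$ grows, where $\kappa\approx0.131$ is an explicit constant. Above this threshold, every posterior, whatever its tilt or entropy, can be sampled to KL divergence $\varepsilon$ with $O(\log(1/\varepsilon))$ solver calls per sample, down to exponentially small $\varepsilon$. Below it, every adaptive sampler needs $2^{\Omega(n/k)}$ calls to a black-box solver. The order $n\log k/k$ is correct for all $3\le k\le n/\log^2 n$.

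## 1 Introduction

A few examples rarely determine a program, so a learner should be able to draw many plausible ones. The PROGRAMSAMPLE algorithm of Ellis, Solar-Lezama and Tenenbaum [1] does this with a SAT solver, building on random parity constraints [2] and on embeddings of weighted problems [3]. Their main result, Proposition 3 of [1], bounds the KL divergence from the posterior by a quantity of order $2^{-\Delta}$, at about $2^\Delta$ solver calls per sample. They suggest sparse constraints as a route to greater efficiency. Here we strengthen their guarantee so that it holds with constraints of any length from three upward, and we find the smallest embedding that allows this.

### 1.1 Motivation and problem statement

Let $X\subseteq\{0,1\}^n$ be the nonempty set of programs consistent with the data. Each has a description length $|x|\in\{0,\dots,n\}$, and the posterior is

$$p(x)=2^{-|x|}/Z,\qquad Z=\sum_{x\in X}2^{-|x|}.$$

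We want samples from a distribution $r$ with $D(p\|r)$ small. Logarithms are base 2, and $\mathrm{wt}$ denotes Hamming weight.

The *length* of a parity constraint is the number of variables in it. Long constraints are hard for solvers [5, 6]. One can always *cut* a constraint of length $L$ into pieces of length $k\ge3$, using $O(L/k)$ fresh bits that hold partial sums. This exchanges long constraints for a larger search space, so length and embedding size have to be studied together. Cutting the constraints of PROGRAMSAMPLE can cost order $n^2/k$ bits. We ask how few bits suffice.

### 1.2 Sampling by constraint solving

A *call* to the solver consists of:

- a system of parity equations in the program bits $x$ and some auxiliary bits $y$;
- optionally, a required value of $|x|$;
- a list of previously returned solutions to exclude.

The solver returns some solution $(x,y)$ with $x\in X$, or reports that there is none. We make no assumption about which solution it picks.

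A sampler learns about $X$ only through calls, which it may choose adaptively. It has *length* $k$ if all of its equations have length at most $k$. Its *embedding size* is the largest number of auxiliary bits in any call, including bits used for cutting.

### 1.3 Algorithmic contribution

Write $\mathsf H_2$ for the binary entropy function, and put

$$\nu(t)=\frac{1-e^{-2t}}2,\qquad \phi(t)=\mathsf H_2(\nu(t)),\qquad \kappa=\max_{t>0}\Big(\frac{t}{\phi(t)}-t\Big).\tag{1}$$

The function being maximized tends to zero as $t\to0$ and as $t\to\infty$, so the maximum is attained at some $t_*$. Evaluating at $t=0.06$ shows that $\kappa>0.13$. Numerically, $\kappa\approx0.131$.

We show that the threshold embedding size is $\kappa\,n\log k/k$ (Theorems 1 and 2). Table 1 compares this with the sizes obtained by cutting earlier hash constructions to length $k$.

| Construction | Embedding size at length $k$ |
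|---|---|
| Dense constraints, as in PROGRAMSAMPLE [1] | $O(n^2/k)$ |
| Sparse hashing [4, 6] | $O(n\log^2 n/k)$ |
| Seeded sparse hashing of $2^K$ solutions [4] | $O(K+n\log n/k)$ |
| Linear-size hashing circuits [7, 8] | $O(n)$ |
| **This paper, sufficient and necessary** | $(\kappa+o(1))\,n\log k/k$ |

Table 1: Auxiliary bits used by constraints of length $k$.

For example, for every $\eta>0$, constraints of constant length and $\eta n$ auxiliary bits suffice for every posterior. None of the earlier bounds in the table gives this. The number of calls per sample also falls from order $1/\varepsilon$ in [1] to order $\log(1/\varepsilon)$.

Throughout, $k\le n/\log^2n$, and

$$N=n/k,\qquad U=N\log k.$$

Asymptotic notation refers to $k\to\infty$, uniformly in $n$, so the results cover large constant $k$. Note that $\log n=o(N)$, $N=o(U)$ and $U=o(n)$.

## 2 The sampling algorithm

We split $X$ into levels $X_\ell=\{x\in X:|x|=\ell\}$ and project one level at a time. The posterior is flat on a level, so the tilt plays no role in the projection. The auxiliary bits serve only to make up for the shortness of the constraints. All proofs are in the supplement.

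### 2.1 Getting small cells

**The embedding.** Fix a constant $\Lambda>\kappa$ and let $d=\lceil\Lambda U\rceil$. A set $W\subseteq\{0,1\}^n$ is embedded as $W\times\{0,1\}^d$.

**The random projections.** Given $K\in\{0,\dots,n\}$, let

$$R=K+d,\qquad j=\Big\lfloor\frac{(k-k^{2/3})R}{n+d}\Big\rfloor,\qquad k'=\lceil\sqrt k\,\rceil.$$

Start from the zero matrix with $R$ rows and $n+d$ columns, and build $h$ as follows. All choices are uniform, independent and with replacement.

1. In each column, flip $j$ random entries.
2. In each row, flip $k'$ random entries among the $d$ auxiliary columns.
3. If the rows longer than $k$ have total length more than $N$, start again.

Draw $b$ uniformly from $\{0,1\}^R$. The *cell* is

$$C=\{v\in W\times\{0,1\}^d: hv=b\}.$$

Rows longer than $k$ are cut into equations of length three before the call. This takes at most $N$ more bits. Those bits are determined by $v$, so they do not change the number of solutions.

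Each $v$ lies in $C$ with probability $2^{-R}$, independently of $h$. To draw a cell conditioned on containing $v$, we therefore draw $h$ and set $b=hv$.

Call a cell *small* if it has at most 12 elements. Thirteen calls suffice to test this and to list a small cell. Let $g(x)$ be the probability that the cell is small, given that it contains $(x,y)$. By translation, $g(x)$ does not depend on $y$.

**Counting neighbors.** To show that cells are small, we must bound the chance that two nearby programs land in the same cell. The obvious bound includes rare matrices on which collisions are very common. We need to discard those matrices without knowing anything about the shape of $W$.

For $x\in W$, let $\hat x_i$ be the majority value of bit $i$ among the members of $W$ that agree with $x$ before position $i$, with ties going to 0. Let $A(x)=\{i:x_i\ne\hat x_i\}$ be the set of wrong predictions.

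**Proposition 1.** *Suppose $|W|\le2^K$. Then $|A(x')|\le K$ for all $x'\in W$. Moreover, for any $x\in\{0,1\}^n$, at most*

$$\binom na\sum_{i\le w}\binom{K+w}{i}$$

*programs $x'\in W$ lie within distance $w$ of $x$ and differ from $x$ in exactly $a$ positions of $A(x')$.*

In the critical range, $w=O(N)$ and $K=O(U)$, the sum is only $2^{o(U)}$. Almost all of the information in a neighbor $x'$ is then carried by a subset of $A(x')$ of size $O(N)$. For a fixed $x'$ there are few such subsets, so we can require $h$ to behave typically on all of them. This is what yields the constant $\kappa$.

**Proposition 2.** *Let $W$ be nonempty with $|W|\le2^K$, and let $k$ be large enough in terms of $\Lambda$. Then $g(x)\ge1/2$ for all but a $2^{-\Omega(U)}$ fraction of $x\in W$, where the implied constant depends only on $\Lambda$. If $\Lambda\ge100$, then $g(x)\ge1/2$ for every $x\in W$.*

### 2.2 Getting accurate samples

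**Calibration.** For each nonempty level we find an integer $K_\ell$ with

$$1/64\le|X_\ell|\,2^{-K_\ell}\le1.\tag{2}$$

We do this by binary search on $K$, testing how often a cell is nonempty. The search uses the same short constraints as the sampler. From then on, a cell of level $\ell$ means a cell with $W=X_\ell$ and $K=K_\ell$.

**Removing the bias.** Drawing from small cells favors $x$ by the unknown factor $g(x)$. We cancel this factor with a Markov chain that also leaves $x$ at a rate proportional to $g(x)$. Algorithm 1 gives the details.

---

**Algorithm 1** SHORTSAMPLE

**Input:** program space $X$, length $k$, constant $\Lambda$, accuracy $\varepsilon$, failure probability $\delta$

**Once:** compute the $K_\ell$, and set $\hat Z=\sum_\ell2^{K_\ell-\ell}$, summing over nonempty levels.

**Subroutine PROPOSE:**

1. Pick a level $\ell$ with probability $2^{K_\ell-\ell}/\hat Z$, and draw a cell $C$ of that level.
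2. Pick $i$ uniformly from $\{1,\dots,12\}$.
3. If $i\le|C|\le12$, return the program in the $i$th element of $C$. Otherwise fail.

**For each sample:**

1. Run PROPOSE until it returns a program $x$.
2. Repeat $T=\lceil5000\ln(24/\varepsilon)\rceil$ times:
   - Draw a cell of level $|x|$ conditioned on containing $(x,0)$.
   - If it is small, run PROPOSE once. If that returns $x'$, set $x=x'$.
3. With probability $\varepsilon2^{-n-2}$, draw a uniform string in $\{0,1\}^n$, and replace $x$ by it if it lies in $X$.
4. Output $x$.

---

**Theorem 1.** *For every $\Lambda>\kappa$ there are $k_0,c>0$ such that the following holds for $k_0\le k\le n/\log^2n$ and every posterior $p$.*

*Algorithm 1 has length $k$ and embedding size at most $\lceil\Lambda U\rceil+N=(\Lambda+o(1))\,n\log k/k$. Calibration takes $O(n\log n\log(n/\delta))$ calls and succeeds with probability at least $1-\delta$. Given any successful calibration, the samples are independent with a common law $r$, and for $0<\varepsilon\le1/2$ each takes $O(\log(1/\varepsilon))$ calls in expectation. Furthermore:*

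*(a) If $\varepsilon\ge2^{-cU}$, then $D(p\|r)\le\varepsilon$.*

*(b) If $\Lambda\ge100$, then with no lower limit on $\varepsilon$ we have $D(p\|r)\le\varepsilon$ and $|r(x)/p(x)-1|\le\varepsilon$ for every $x\in X$.*

## 3 Optimality results

We now show that no sampler can use a smaller embedding, even if it designs its constraints in response to earlier answers.

### 3.1 Short constraints compress a sphere

Let $S$ be the set of strings of weight $\lfloor t_*N\rfloor$, and let $m=\log|S|=(t_*+o(1))U$. A parity of length at most $k$ carries at most about $\phi(t_*)$ bits of information about a random member of $S$. Distinguishing the members of $S$ should therefore take about $m/\phi(t_*)\approx m+\kappa U$ parities. This is Gallager's entropy argument [9].

An entropy bound does not rule out a sampler that tries many times and is occasionally lucky. For that we must bound the size of the image of $S$. The next proposition makes the conversion. Write $\mathsf H$ for Shannon entropy, and $\mathrm{Ber}(\rho)^n$ for the law of $n$ independent bits of mean $\rho$.

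**Proposition 3.** *Let $0<\xi\le1$ and $0<\rho\le1/8$. Let $u$ have any law $\mu$ on $\{0,1\}^n$, and let $u'\sim\mathrm{Ber}((1+\xi)\rho)^n$. For every binary matrix $h$ with $n$ columns,*

$$\mathsf H(hu')\ \ge\ \mathsf H(hu)-C_\xi\log(1/\rho)\,D(\mu\|\mathrm{Ber}(\rho)^n),$$

*where $C_\xi$ depends only on $\xi$.*

**Proposition 4.** *For every $\eta\in(0,\kappa)$ there is $c_1>0$ such that the following holds for large $k$. If $h$ has $n$ columns and at most $m+(\kappa-\eta)U$ rows, each of length at most $k$, then $|h(S)|\le2^{m-c_1N}$.*

### 3.2 Hiding the posterior

We place a random translate of $S$ among a much smaller set of decoy programs. Loose constraints can always be answered with a decoy. Tight constraints almost always miss the sphere, by Proposition 4.

**Theorem 2.** *For every $\eta\in(0,\kappa)$ there are $k_0,c>0$ such that the following holds for $k_0\le k\le n/\log^2n$. Suppose a sampler has length $k$ and embedding size at most $(\kappa-\eta)\,n\log k/k$, and makes at most $2^{cn/k}$ calls in expectation on every instance. Then for some posterior $p$ and some valid solver, its output is at total variation distance at least $1-2^{-cn/k}$ from $p$.*

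All programs in the hard instance have the same description length. The theorem therefore also covers constraints that are switched on or off by $|x|$, such as those defining the embedding in [1].

**Corollary 1.** *For large $n$ and all $3\le k\le n/\log^2n$, the least embedding size with which a sampler of length $k$ can sample every posterior to total variation $1/2$, in polynomially many calls, is $\Theta(n\log k/k)$. The guarantees of Theorem 1(b) are attained at this order.*

## 4 Discussion

### 4.1 Related work

The closest work is that of Bogdanov and Guo [4] on sparse extractor families. Without auxiliary bits, they determine the number of nonzero entries up to a constant factor over a wide range of entropies. They also show that a seed helps, using maps of the form $Mx+By$, which is the form of our projections. They leave open whether their seeded construction is optimal. Their lower bound uses a randomly shifted biased source, as ours does. It concerns a fixed map without a seed, whereas Theorem 2 allows auxiliary bits and adaptivity and gives the leading constant.

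Short constraints for model counting are studied in [5, 6, 10]. Those constructions hash the original variables, and the length they need depends on the number of solutions. Linear-size hashing circuits [7, 8] give constant-length constraints by assigning one auxiliary bit to each gate.

With unrestricted queries, exact uniform sampling is possible [11], and [12] reduces the number of calls for almost-uniform sampling with dense parity constraints. PROPOSE borrows from [11] the device of choosing among a fixed number of slots. Cancelling an unknown factor through an auxiliary draw is in the spirit of the exchange algorithm [13].

The sets $A(x)$ are the mistakes of the halving algorithm [14]. Proposition 1 is related to the theorem of Kirshner and Samorodnitsky [15] that spheres nearly maximize the number of close pairs. Our proof also needs to know which coordinates account for that number. Proposition 3 uses a coordinatewise coupling in the style of Marton [16]. The idea of adding a little noise to strengthen an entropy bound comes from Liu, van Handel and Verdú [17].

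### 4.2 Limitations of the approach

These are results about calls, constraint length and auxiliary bits. We ran no experiments and make no claim about solver running time. The constants, including $k_0$, are large. Calibration treats each level separately, so it uses more calls than a single approximate count.

At the sharp constant, Theorem 1 reaches error $2^{-cU}$. Arbitrarily small error is proved only for an embedding larger by a constant factor.

Theorem 2 treats the solver as a black box and concerns parity constraints. It does not apply to algorithms that inspect the formula defining $X$.

### 4.3 Future work

The constant $\kappa$ describes the limit of large $k$. The exact threshold for a small fixed length, such as three, remains open. It would also be useful to know whether nonlinear constraints of length $k$ can beat $\kappa$.

---

# Supplement

## 1 Proofs for the sampling algorithm

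### 1.1 Proof of Proposition 1

Each position in $A(x')$ at least halves the number of members of $W$ that agree with the prefix of $x'$. At least one member always remains, so $|A(x')|\le K$.

Let $J$ be the set of positions where $x$ and $x'$ differ. Call $i$ a *conflict* if $x_i\ne\hat x'_i$. Every conflict lies in $A(x')\cup J$, so there are at most $K+w$ conflicts. Number them from left to right. Record the set $A(x')\cap J$, together with the numbers of the conflicts that lie in $J$. The stated expression bounds the number of possible records.

It remains to recover $x'$ from $x$ and the record. Suppose the first $i-1$ bits of $x'$ are known. They determine $\hat x'_i$, and hence whether $i$ is a conflict and what its number is. If $i$ is a conflict, the record says whether $i\in J$. If it is not, then $x_i=\hat x'_i$, so $i\in J$ exactly when $i\in A(x')\cap J$. In both cases $x'_i$ is determined. $\square$

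### 1.2 Proof of Proposition 2

**Lemma 1.** *Starting from zero, flip $B$ independent uniform coordinates of a vector in $\{0,1\}^R$. The probability of ending at a given vector $\sigma$ is at most each of*

$$\text{(i)}\ \ 2\,(1-\nu(B/R))^R,\qquad\text{(ii)}\ \ (4B/R)^{B/2}\ \text{ if }1\le B\le R,\qquad\text{(iii)}\ \ \binom R{\mathrm{wt}(\sigma)}^{-1}.$$

*Proof.* (i) By Fourier inversion the probability is at most

$$2^{-R}\sum_i\binom Ri|1-2i/R|^B\le2^{1-R}\sum_{i\le R/2}\binom Rie^{-2iB/R}\le2^{1-R}(1+e^{-2B/R})^R.$$

(ii) Each flip changes the distance to $\sigma$ by one. On a path ending at $\sigma$, this distance never exceeds $B$, and it falls in at least $B/2$ steps. While the distance is at most $B$, a fall has conditional probability at most $B/R$. Take a union bound over the at most $2^B$ possible sets of falling steps.

(iii) Vectors of equal weight are equally likely. $\square$

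Put $t=K/U$ and $\tau=R/U\ge t+\Lambda$. For large $k$, the definitions and $\Lambda>0.13$ give

$$U/8\le R\le n+d\le2n,\qquad \tfrac18\log k\le j\le R/N,\qquad j=(1-o(1))R/N.$$

**Step 1: restarts.** The length of a row is at most $k'$ plus a binomial variable with mean at most $k-k^{2/3}$. By Bernstein's inequality, the expected total length of the rows longer than $k$ is at most $2n\,e^{-\Omega(k^{1/3})}=o(N)$. A restart therefore has probability $o(1)$.

In Steps 2 and 3 we analyze $h$ without restarts. Including them multiplies each probability bound by at most $1+o(1)$.

**Step 2: typical programs.** Set

$$s_0=2^{-34},\qquad a_0=s_0/40,\qquad \xi=(\Lambda-\kappa)\phi(a_0)/200.$$

If $\tau\ge100$, call every program *typical*. If $\tau<100$, call $x'\in W$ typical for $h$ when every $F\subseteq A(x')$ with $|F|\le10N$ satisfies

$$\mathsf H_2\big(\mathrm{wt}(h1_F)/R\big)\ge\phi(|F|/N)-\xi.\tag{3}$$

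Here $h1_F$ is the sum of the columns indexed by $F$.

The vector $h1_F$ results from $B=j|F|\le10R$ independent flips. Its expected relative weight is

$$\big(1-(1-2/R)^B\big)/2=\nu(|F|/N)+o(1).$$

Changing one flip changes its weight by at most 2. By McDiarmid's inequality and the uniform continuity of $\mathsf H_2$, (3) fails with probability $2^{-\Omega(R)}$.

When $\tau<100$ we have $|A(x')|\le K<100U$, so there are only $2^{O(N\log\log k)}=2^{o(U)}$ sets $F$. Thus each $x'$ is atypical with probability at most some $\alpha=2^{-\Omega(U)}$. If $\Lambda\ge100$ we may take $\alpha=0$.

**Step 3: collisions with typical programs.** Fix any $v=(x,y)\in W\times\{0,1\}^d$. We claim that

$$\sum_{v'=(x',y')}\mathbb P[h(v+v')=0\text{ and }x'\text{ is typical}]\le2+o(1).\tag{4}$$

The term $v'=v$ contributes at most 1. For the others, let $u=1-2\,\mathrm{wt}(y+y')/d$, and call $y'$ *balanced* if $|u|\le1-k^{-1/4}$.

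*Balanced $y'$.* Condition on the column flips. The row flips then satisfy each equation independently with probability at most $(1+|u|^{k'})/2$. We have $R|u|^{k'}\le\omega du^2$, where

$$\omega=(R/d)(1-k^{-1/4})^{k'-2}=o(1),$$

because $R/d=O(k)$. These terms therefore total at most $|W|2^{d-R}\,\mathbb E\,e^{\omega du^2}$, where $u$ is now the mean of $d$ independent uniform signs. For a standard Gaussian $G$,

$$\mathbb E\,e^{\omega du^2}=\mathbb E\,e^{\sqrt{2\omega d}\,Gu}\le\mathbb E\,e^{\omega G^2}=(1-2\omega)^{-1/2}.$$

Since $|W|2^{d-R}\le1$, the balanced terms contribute at most $1+o(1)$.

*Unbalanced $y'$.* There are at most $2^{1+d\,\mathsf H_2(k^{-1/4}/2)}=2^{o(U)}$ of these. Write $w=\mathrm{wt}(v+v')=sN$. After conditioning on the row flips, Lemma 1 applies to $h(v+v')$ with $B=jw$. Here $B/R\le s$ and $B/R=(1-o(1))s$.

There are at most $\binom{2n}w\le(2ek/s)^w$ differences of weight $w$. Also, $\nu$ is concave and increasing with $\nu(1)>0.43$, so Lemma 1(i) gives

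$$\mathbb P[h(v+v')=0]\le2^{1-0.4R\min(s,1)}.\tag{5}$$

The following four cases are exhaustive, and each contributes $o(1)$.

*Case 1: $0<s\le s_0$.* By Lemma 1(ii), weight $w$ contributes at most $[8ek(4s)^{j/2-1}]^w$. Since $4s\le2^{-32}$ and $j\ge\frac18\log k$, the bracket is $O(1/k)$. The sum over $w\ge1$ is $o(1)$.

*Case 2: $s>\max(\tau,100)/10$.* Here

$$Re^{-2B/R}\le Re^{-s}\le100e^{-10}U<0.005\,U.$$

By Lemma 1(i), each term is at most $2^{1-R+0.01U}$. There are at most $2^{K+o(U)}$ terms, so the total is at most $2^{-d+0.01U+o(U)}=o(1)$.

*Case 3: $\tau\ge100$ and $s_0<s\le\tau/10$.* For large $k$, there are at most $2^{2sU}$ differences of weight $w$. Since $R\min(s,1)\ge10sU$, (5) bounds each term by $2^{1-4sU}$. The sum over $w$ is at most $4n\,2^{-2s_0U}=o(1)$.

*Case 4: $\tau<100$ and $s_0<s\le10$.* Let $F$ be the set of positions in $A(x')$ where $x'$ differs from $x$, and write $|F|=aN$. Then $a\le10$ and $\log\binom n{aN}\le aU+O(N)$. By Proposition 1 and $|W|\le2^K$, the number of terms with a given $a$ is at most

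$$2^{(\min(a,t)+o(1))U}.\tag{6}$$

If $a\le a_0$, then (5) bounds each term by $2^{1-s_0U/20}=2^{1-2a_0U}$. The total for this $a$ is $2^{-\Omega(U)}$.

If $a>a_0$, condition on all columns outside $F$. The columns in $F$ are program columns, so they are independent of the rest. A collision now requires $h1_F$ to equal one fixed vector $\sigma$. If $x'$ is also to be typical, then (3) forces $\mathsf H_2(\mathrm{wt}(\sigma)/R)\ge\phi(a)-\xi$. By Lemma 1(iii), the term is at most

$$(R+1)\,2^{-R(\phi(a)-\xi)}.\tag{7}$$

Let $a'=\min(a,t)$. Since $\phi$ is increasing, the definition of $\kappa$ gives

$$(t+\kappa)\phi(a)\ge(a'+\kappa)\phi(a')\ge a'.$$

Using $t+\Lambda\le\tau<100$, we obtain

$$\tau(\phi(a)-\xi)\ge a'+(\Lambda-\kappa)\phi(a_0)-100\xi=a'+100\xi.$$

The product of (6) and (7) is therefore $2^{-\Omega(U)}$. There are at most $n+1$ values of $a$, so Case 4 contributes $o(1)$. This proves (4).

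**Step 4: small cells.** Now include restarts, adjusting $\alpha$ accordingly. Let $C'\subseteq C$ consist of the elements whose programs are typical. By (4), $\mathbb E[\,|C'|\mid v\in C]\le3$ for every $v$. Hence $\mathbb P[\,|C'|>12\mid v\in C]\le1/4$.

Let $\mathcal E$ be the event $|C'|\le12<|C|$. If $g(x)<1/2$, then $\mathbb P[\mathcal E\mid(x,y)\in C]>1/4$ for every $y$. On $\mathcal E$ we have $|C|\le13\,|C\setminus C'|$. So if a fraction $f$ of $W$ has $g(x)<1/2$, then

$$\tfrac f4\,\mathbb E|C|\le\mathbb E\big[|C|\,1_{\mathcal E}\big]\le13\,\mathbb E|C\setminus C'|\le13\alpha\,\mathbb E|C|.$$

The last step uses the independence of $h$ and the event $v\in C$. Thus $f\le52\alpha$, which proves both claims. $\square$

### 1.3 Proof of Theorem 1

The bounds on length and embedding size hold by construction. The membership test in step 3 is a single call with constraints of length one.

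**Calibration.** One call per level finds the nonempty levels. Fix one of them and put $\lambda_K=|X_\ell|2^{-K}$. A cell is nonempty with probability at most $\mathbb E|C|=\lambda_K$. If $\lambda_K\le1$, Proposition 2 gives

$$\mathbb P[C\ne\emptyset]\ge\tfrac1{12}\,\mathbb E\big[|C|\,1_{|C|\le12}\big]=\tfrac1{12}\,2^{-K}\sum_{x\in X_\ell}g(x)\ge\lambda_K/25.$$

If $\lambda_K>1$, apply the same bound to a subset of $X_\ell$ of size $2^K$. So whenever $\lambda_K>1/2$, a cell is nonempty with probability at least $1/50$.

To test $K$, draw $O(\log(n/\delta))$ cells, and pass if at least a $1/56$ fraction are nonempty. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every test with $\lambda_K>1/2$ passes and every test with $\lambda_K\le1/64$ fails.

Treat $K=0$ as passing and $K=n+1$ as failing. Binary search finds a passing $K$ such that $K+1$ fails. Then $\lambda_K>1/64$ and $\lambda_{K+1}\le1/2$, which gives (2). There are $O(n\log n)$ tests in all.

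**Proposals and cost.** Assume (2), so that $Z\le\hat Z\le64Z$. PROPOSE returns $x\in X_\ell$ with probability

$$\frac{2^{K_\ell-\ell}}{\hat Z}\cdot2^{-K_\ell}\cdot\frac{g(x)}{12}=\beta\,p(x)g(x),\qquad\beta=\frac Z{12\hat Z}\in\Big[\frac1{768},\frac1{12}\Big].$$

Call $x$ *good* if $g(x)\ge1/2$. Applying Proposition 2 to each level shows that the other programs have posterior mass at most $\alpha=2^{-\Omega(U)}$. If $\Lambda\ge100$, we take $\alpha=0$. In particular, $\bar g=\sum_xp(x)g(x)\ge1/3$.

Step 1 therefore takes $O(1)$ calls in expectation. Each round of step 2 takes at most 26 calls. This gives the stated cost.

**Convergence.** Let $p(x)f_i(x)$ be the law of the state after $i$ rounds, so that $f_0=g/\bar g\le3$. A round replaces $x$ by a proposal $x'$ with probability $g(x)\,\beta\,p(x')g(x')$. Hence

$$f_{i+1}(x)=\big(1-\beta\bar g\,g(x)\big)f_i(x)+\beta\bar g\,g(x)\,\bar f_i,\qquad\bar f_i=\frac1{\bar g}\sum_{x'}p(x')g(x')f_i(x').\tag{8}$$

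By induction, $0\le f_i\le3$ for all $i$.

Let $I_i$ be the smallest interval containing the values of $f_i$ on good programs. In the average $\bar f_i$, the other programs have weight at most $3\alpha$. So $\bar f_i$ lies within $9\alpha$ of $I_i$. By (8), each good value moves at least a $\beta/6$ fraction of the way to $\bar f_i$. Therefore

$$|I_{i+1}|\le(1-\beta/6)(|I_i|+9\alpha).$$

Since $\beta/6\ge1/4608$, our choice of $T$ gives $|I_T|\le\varepsilon/8+O(\alpha)$. Also $\sum_xp(x)f_T(x)=1$, so the number 1 lies within $3\alpha$ of $I_T$.

Choose $c$ so that $2^{-cU}\ge\sqrt\alpha$. In both (a) and (b), for large $k$, we conclude that $|f_T(x)-1|\le\varepsilon/4$ for every good $x$.

**Divergence.** Step 3 removes at most an $\varepsilon/4$ fraction of each program's probability and adds $\varepsilon4^{-n-1}$ to it. Since $p(x)\ge4^{-n}$, good programs satisfy $|r(x)/p(x)-1|\le\varepsilon/2$. Every program satisfies $r(x)\ge\varepsilon4^{-n-1}$. Thus

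$$D(p\|r)\le\log\frac1{1-\varepsilon/2}+\alpha\log\frac{4^{n+1}}{\varepsilon}.$$

The first term is at most $0.84\,\varepsilon$ for $\varepsilon\le1/2$. In case (a), the second term is $o(\varepsilon)$, because $\varepsilon\ge\sqrt\alpha$ and $\log n=o(U)$. In case (b), the second term is zero and every program is good. $\square$

## 2 Proofs of optimality

### 2.1 Proof of Proposition 3

Put $\rho'=(1+\xi)\rho\le1/4$. We construct a noise vector $z$ such that $u+z\sim\mathrm{Ber}(\rho')^n$ and the mutual information $I(u;z)$ is small. This suffices, because linearity gives

$$\mathsf H(h(u+z))\ge\mathsf H(h(u+z)\mid z)=\mathsf H(hu\mid z)\ge\mathsf H(hu)-I(u;z).$$

Given $u$, draw the bits $z_i$ independently as follows. Let $a=\mathbb P[u_i=1\mid u_{<i}]$.

- If $a\le\rho'$, let $z_i=1$ with probability $\theta(a)=(\rho'-a)/(1-2a)$.
- If $a>\rho'$, let $z_i=1$ with probability $u_i(1-\rho'/a)$.

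Given $(u_{<i},z_{<i})$, the bit $u_i$ has mean $a$. In either case, $u_i+z_i$ then equals 1 with probability $\rho'$. So $u+z\sim\mathrm{Ber}(\rho')^n$.

Let $\theta_0=\theta(\rho)\in[\xi\rho,2\xi\rho]$. Comparing the law of $z$ given $u$ with $\mathrm{Ber}(\theta_0)^n$ gives

$$I(u;z)\le\sum_i\mathbb E\,D\big(\mathrm{law}(z_i\mid u_{\le i})\,\big\|\,\mathrm{Ber}(\theta_0)\big).$$

We bound the $i$th summand conditionally on $u_{<i}$, working in nats. Write $D_a=D(\mathrm{Ber}(a)\|\mathrm{Ber}(\rho))$. Taylor's theorem gives $D_a\ge(a-\rho)^2/(2\max(a,\rho))$.

Suppose $a\le\rho'$. We have $|\theta'|\le2$ on $[0,\rho']$. Bounding KL by $\chi^2$, the summand is at most

$$\frac{(\theta(a)-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{8(a-\rho)^2}{\xi\rho}\le\frac{32}\xi D_a.$$

Suppose $a>\rho'$. Then $z_i$ has mean $a-\rho'$, and $D_a\ge\xi(a-\rho)/4$. Bounding KL by cross-entropy, the summand is at most

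$$(a-\rho')\ln\frac1{\theta_0}+2\theta_0\le(a-\rho)\Big(\ln\frac1{\xi\rho}+4\Big)\le\frac4\xi\Big(\ln\frac1{\xi\rho}+4\Big)D_a.$$

Finally, the chain rule gives $\sum_i\mathbb E\,D_a=D(\mu\|\mathrm{Ber}(\rho)^n)$. $\square$

### 2.2 Proof of Proposition 4

Write $|h(S)|=2^{m-\Gamma}$ and $\rho=\lfloor t_*N\rfloor/n=(t_*+o(1))/k$. Choose one preimage in $S$ for each point of $h(S)$. Let $u$ be uniform on these preimages, with law $\mu$. Then $\mathsf H(hu)=m-\Gamma$, and

$$D(\mu\|\mathrm{Ber}(\rho)^n)=n\mathsf H_2(\rho)-(m-\Gamma)\le\Gamma+\log(n+1).$$

For $u'\sim\mathrm{Ber}((1+\xi)\rho)^n$, each coordinate of $hu'$ has entropy at most

$$\mathsf H_2\Big(\frac{1-(1-2(1+\xi)\rho)^k}2\Big)=\phi((1+\xi)t_*)+o(1).$$

By (1), $(t_*+\kappa-\eta)\phi(t_*)=t_*-\eta\phi(t_*)$. Fix $\xi$ small enough in terms of $\eta$. Subadditivity of entropy then gives, for large $k$,

$$\mathsf H(hu')\le m-\tfrac12\eta\,\phi(t_*)\,U.$$

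Proposition 3 now yields

$$\tfrac12\eta\,\phi(t_*)\,N\log k\le\Gamma+O(\log k)\,(\Gamma+\log(n+1)).$$

Since $\log n=o(N)$, it follows that $\Gamma=\Omega(N)$. $\square$

### 2.3 Proof of Theorem 2

Take $c_1$ from Proposition 4. Put $L=\lfloor c_1N/6\rfloor$ and $K=\lfloor m\rfloor-3L$.

**The decoys.** There is a set $Y$ with $|Y|\le2^{m-L}$ that has more than $2^L$ points in every affine subspace of codimension at most $K$.

To see this, include each string independently with probability $2^{K+2L-n-1}$. By Markov's inequality, the size bound fails with probability at most $1/2$. Each such subspace contains at least $2^{2L-1}$ chosen points in expectation. By Chernoff's bound, it contains at most $2^L$ with probability at most $\exp(-2^{2L-4})$. There are at most $2^{n(n+1)}$ subspaces, and $\log n=o(L)$, so a suitable $Y$ exists.

**The instance.** Draw $x_0$ uniformly from $\{0,1\}^n$. Let $X=Y\cup(x_0+S)$, and give every program description length $n$. Then $p(x_0+S)\ge1-2^{-L}$.

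The solver returns the lexicographically first admissible solution whose program is in $Y$, if there is one. Otherwise it returns the first admissible solution, or reports that there is none.

Define a *reference run* with the same random bits, in which $X$ is replaced by $Y$. Stop it if it attempts more than $2^L$ calls. This run does not depend on $x_0$.

**One call.** Fix a call of the reference run. We bound the probability, over $x_0$, that the real solver would answer it differently. If the equations are inconsistent, or the required description length is not $n$, the answers agree. Otherwise, let $Q$ be the affine subspace of those $x$ that extend to a solution $(x,y)$ of the equations.

If $Q$ has codimension at most $K$, it contains a member of $Y$ that has not yet been returned. The answers then agree.

Suppose the codimension is larger. Discard redundant equations, and impose the remaining ones one at a time. Each raises the codimension of the projection onto $x$ by zero or one. Stop when that codimension equals $K$, and write the resulting subsystem as

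$$h_1x+h_2y=b.$$

Let the rows of $P$ form a basis of the left kernel of $h_2$. The projection of the subsystem is $\{x:Ph_1x=Pb\}$, and it contains $Q$. The equations are independent, so $Ph_1$ has full row rank, and that rank is $K$. The number of equations is therefore

$$K+\mathrm{rank}(h_2)\le m+(\kappa-\eta)U,$$

so Proposition 4 applies to $h_1$.

The answers can differ only if $x_0+S$ meets $Q$. This requires $Ph_1x_0\in Pb+Ph_1(S)$. Since $Ph_1x_0$ is uniform on $\{0,1\}^K$, the probability is at most

$$|h_1(S)|\,2^{-K}\le2^{m-6L-K}\le2^{1-3L}.$$

**The whole run.** By a union bound, all calls of the reference run receive the same answers in the real run, except with probability $2^{1-2L}$.

If the sampler makes at most $2^{L/2}$ calls in expectation, the real run exceeds $2^L$ calls with probability at most $2^{-L/2}$. Outside these two events, the two runs have the same output.

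The reference output is independent of $x_0$, so it lies in $x_0+S$ with probability at most $2^{m-n}\le2^{-L}$. Hence, for some fixed $x_0$, the sampler outputs a member of $x_0+S$ with probability at most

$$2^{1-2L}+2^{-L/2}+2^{-L}.$$

That set has posterior mass at least $1-2^{-L}$. For large $k$, the total variation distance is therefore at least $1-2^{-L/3}$. Taking $c=c_1/20$ completes the proof. $\square$

### 2.4 Proof of Corollary 1

Apply Theorem 1 with $\Lambda=100$ and Theorem 2 with $\eta=\kappa/2$, and let $k_0$ be an integer large enough for both. Since $n/k\ge\log^2n$, the bound $2^{cn/k}$ exceeds every polynomial in $n$. This proves the claim for $k\ge k_0$.

For $3\le k<k_0$ we have $n\log k/k=\Theta(n)$. For the upper bound, run the sampler of length $k_0$ and cut every equation to length three. Each call has total constraint length $O(n)$, so this takes $O(n)$ auxiliary bits and leaves the output law unchanged. For the lower bound, a sampler of length $k$ also has length $k_0$, so Theorem 2 requires $\Omega(n)$ bits. $\square$
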